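\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PD}{\langle D\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A limited-memory projection and rescaling algorithm\\
for linear semi-infinite feasibility problems\\
and its trade-off between space and oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya gave an algorithm that solves a homogeneous linear semi-infinite system in $m$ variables, or declares that a volume measure of its feasible cone is at most $\epsilon$. It uses $O(m^3\log\epsilon^{-1})$ oracle calls, $O(m^2)$ operations per call and $O(m^2)$ space. For every integer $r\ge1$, we solve this problem deterministically with $O((m+r\epsilon^{-2/r})\log\epsilon^{-1})$ calls, $O(mr)$ amortized operations per call and $O(mr)$ space. When $\epsilon^{-1}$ is polynomial in $m$, this gives $O(m\log m)$ calls, $O(m^2\log m)$ operations in total and linear space. The last two bounds improve on those of the best cutting plane methods by a factor of $m$. We also prove that the trade-off is optimal, up to constant factors in both resources, among deterministic algorithms that query linear combinations of their stored vectors.
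\end{abstract}

\section{Introduction}\label{sec:intro}

Let nonzero vectors $a_t\in\R^m$ be indexed by an arbitrary set $T$. We study the problem
\[
\PD\quad \mbox{find } y \mbox{ such that } a_t^Ty>0\ \ (t\in T).
\]
The data are accessible only through an oracle. Given $y\ne0$, the oracle either accepts $y$ as a solution or returns some $a_t$ with $a_t^Ty\le0$. It may return any violated constraint, and its choice may depend on earlier queries. We denote the cost of one call by $C_o$, and put
\begin{align*}
K&=\{y\mid a_t^Ty\ge0\ (t\in T)\},\\
d^*&=\max\{|\det(y_1,\dots,y_m)|\mid y_i\in K,\ \|y_i\|\le1\}.
\end{align*}
Throughout, $0<\epsilon\le1/2$ and $L=\log\epsilon^{-1}$, with natural logarithms.

The main result of Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya \cite{MKLOT} is an algorithm that solves $\PD$, finds a solution of its Haar dual, or declares that $d^*\le\epsilon$. It takes $O((m^2+C_o)m^3L)$ operations and $O(m^2)$ space. A dual solution implies $d^*=0$, and their algorithm is not guaranteed to find one when it exists. Thus the task is to \emph{solve $\PD$ or declare correctly that $d^*\le\epsilon$}.

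The purpose of this paper is to carry out this task without storing an $m\times m$ matrix. Our algorithm has an integer parameter $r\ge1$. It keeps $O(r)$ vectors, spends $O(mr)$ amortized operations per call, and makes
\begin{equation}\label{eq:main}
O\bigl((m+r\epsilon^{-2/r})\,L\bigr)
\end{equation}
calls. We obtain the following results.
\begin{enumerate}
\item[(i)] If $L\le m$, then $O(mL)$ calls suffice with $O(1+L/\log(em/L))$ stored vectors. The space is $o(m^2)$ whenever $L=o(m)$, and the work outside the oracle is $o(m^3)$ whenever $L\le\sqrt m$. If $\epsilon^{-1}$ is polynomial in $m$, a constant number of vectors is enough.
\item[(ii)] With $r=m$, the same algorithm makes $O(L+m\log(2+L))$ calls for every $\epsilon$. This order is optimal among all deterministic algorithms.
\item[(iii)] A deterministic algorithm that works in the span of $s\le m/16-1$ stored vectors needs a number of calls of order (\ref{eq:main}) with $r=32(s+1)$.
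\end{enumerate}
The upper bounds follow from a statement about individual instances, Theorem \ref{th:main}. It says that the algorithm competes with the best rescaling of rank $r$, without knowing that rescaling.

As in \cite{MKLOT}, we count exact operations on real numbers, including the square roots needed for norms. Space is the number of stored reals.

\subsection{Previous works on rescaling and cutting plane algorithms}

The algorithm of \cite{MKLOT} extends an oracle-based method of Chubanov \cite{Ch17}. Its scaling matrix can be kept in $O(m\min(m,L))$ space, but its basic procedure needs $O(m^2)$ space for every $\epsilon$.

Most other bounds for $\PD$ use Goffin's measure $\rho$, the largest radius of a ball in $K$ centered at a unit vector. The perceptron method makes $O(\rho^{-2})$ calls in linear space \cite{No62}. Dadush, V\'egh and Zambelli \cite{DVZ} use $O(m^3\log\rho^{-1})$ calls and $O(m^5\log\rho^{-1})$ operations. Vaidya's cutting plane method \cite{Va96} needs only $O(m\log(m/\rho))$ calls, and its cost per call was reduced to $O(m^2)$ by randomized methods \cite{LSW,JLSW}. Recently, Obozov and Gasnikov \cite{OG} obtained the optimal order $1+m\log(1+1/(m\rho^2))$ deterministically, with $O(m^2)$ operations per iteration.

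Except for the perceptron, all these methods keep an $m\times m$ matrix. Table \ref{tab:1} compares the guarantees when $\epsilon^{-1}$ is polynomial in $m$, using Lemma \ref{lem:dstar} to pass from $d^*$ to $\rho$. The classical volume argument for cutting planes already gives $O(L+m\log m)$ calls, so the upper bound in (ii) is only a slight refinement of what is known. Our main contribution concerns $r\ll m$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & oracle calls & other operations & space\\ \hline
Perceptron \cite{No62} & $m^{2p}\log m$ & $m^{2p+1}\log m$ & $m$\\
Rescaling \cite{MKLOT,DVZ} & $m^3\log m$ & $m^5\log m$ & $m^2$\\
Cutting planes \cite{JLSW,OG} & $m\log m$ & $m^3\log m$ & at least $m^2$\\
This paper & $m\log m$ & $m^2\log m$ & $m$
\end{tabular}
\caption{Orders of the guarantees for $\epsilon=m^{-p}$ with fixed $p\ge1$}\label{tab:1}
\end{table}

Blanchard, Zhang and Jaillet \cite{BZJ} reduce the memory of cutting planes by a factor $q$, at the price of a number of calls exponential in $q$. Lower bounds show that saving memory costs calls in general \cite{MSSV,Bl24,YB}. These results are stated in terms of accuracy or inradius. What we exploit is that $d^*$, unlike $\rho$, limits the \emph{number} of directions in which $K$ is thin.

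Several ingredients of our algorithm have precedents.
\begin{itemize}
\item The update after an oracle call is a normalized form of the second-order perceptron \cite{CCG}. Margin conditions given by an ellipsoid occur in confidence-weighted learning \cite{CDP}.
\item Deleting constraints of small leverage is due to Vaidya \cite{Va96}, and keeping an aggregate of deleted constraints goes back to bundle methods \cite{Ki83}. Both devices appear in \cite{OG}, where one potential also pays for the rank-one corrections.
\item Our weight corrections resemble the iteration for $\ell_1$ Lewis weights \cite{CP}.
\item Shrinking all stored information at once is used in the Forgetron \cite{DSS}, in Frequent Directions \cite{Li13} and in the sketched Newton method \cite{LACL}.
\end{itemize}
The key new estimate shows that the log-determinant lost by such shrinking is recovered as progress of the aggregate vector toward the feasible cone.

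\subsection{Organization of this paper}
Section \ref{sec:prelim} introduces a condition measure that depends on $r$ and compares it with $d^*$. The basic procedure is analyzed in Section \ref{sec:BP} and the main algorithm in Section \ref{sec:main}. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:app} treats SDP and SOCP, and Section \ref{sec:concl} discusses what remains open.

\section{Preliminary observations}\label{sec:prelim}

We write $e_i$ for the coordinate vectors and $\one$ for their sum.

\begin{definition}
A pair $(c,B)$ of a vector and a symmetric matrix is \emph{$r$-admissible} if
\[
0\prec B\preceq I,\qquad \tr(I-B)\le r,\qquad a_t^Tc\ge\|Ba_t\|\quad(t\in T).
\]
We define $\chi_r$ as the infimum of $\|c\|^2-\log\det B$ over such pairs, with $\chi_r=\infty$ if there is none.
\end{definition}

The last condition says that the ellipsoid $\{c+Bu\mid\|u\|\le1\}$ lies in $K$. Taking $B=I$ gives $\chi_r\le\rho^{-2}$. More generally, suppose that $0\prec B\preceq I$, that $I-B$ has rank at most $r$, and that the rescaled cone $B^{-1}K$ has Goffin measure $\rho_B>0$. Then
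\[
\chi_r\le\rho_B^{-2}-\log\det B .
\]
Thus up to $r$ thin directions are charged only logarithmically.

\begin{lemma}\label{lem:dstar}
If $d^*\ge\epsilon$, then:
\begin{enumerate}
\item $\chi_r\le20(m+r\epsilon^{-2/r})L$ for every integer $r\ge1$;
\item $\chi_m\le L+m+\frac m2\log(2+4L)$;
\item $\rho^{-2}\le20(m+\epsilon^{-2})L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Y$ with $|\det Y|\ge\epsilon$ whose columns lie in $K$ and have norm at most one. Let $s_1,\dots,s_m$ be the eigenvalues of $S=YY^T$, and put $\psi_i=s_i-1-\log s_i\ge0$. Since $\tr S\le m$, we have $\sum_i\psi_i\le2L$. From $\log s\le s/2$ we get
\[
s_i\le\Lambda:=2+4L\qquad(i=1,\dots,m).
\]

Put $\theta=\epsilon^{2/r}/e$. Let $B$ have the same eigenvectors as $S$, with eigenvalues $\min(1,\sqrt{s_i/\theta})$. If $s_i\le\theta$, then $\psi_i>2L/r$, so there are fewer than $r$ such indices. Hence $I-B$ has rank less than $r$. Since $\log\theta\le-1$,
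\[
-\log\det B=\frac12\sum_{s_i\le\theta}\log\frac{\theta}{s_i}\le\frac12\sum_i\psi_i\le L.
\]
Let $x_i=\|BY^{-T}e_i\|$ and $c=Yx$. For $\|u\|\le1$ we have $Y^{-1}(c+Bu)\ge0$, so $(c,B)$ is $r$-admissible. By convexity of the exponential on $[0,2L/r]$,
\[
\frac1{\max(s_i,\theta)}\le e\cdot\exp\bigl(\min(\psi_i,2L/r)\bigr)
\le e\Bigl(1+\frac{r\psi_i}{2L}\,\epsilon^{-2/r}\Bigr).
\]
The left-hand sides sum to $\tr(B^2S^{-1})=\|x\|^2$. Therefore
\[
\|c\|^2\le\Lambda\|x\|^2\le e\Lambda(m+r\epsilon^{-2/r}).
\]
As $L\ge\log2$, we have $e\Lambda\le19L$, and the first statement follows. For $r=1$ the construction gives $B=I$, which proves the third.

For the second statement, take $B=(S/\Lambda)^{1/2}$ and $c=Y\one/\sqrt\Lambda$. The matrix $Y^{-1}S^{1/2}$ is orthogonal, so this pair is $m$-admissible. It satisfies $\|c\|^2\le m$ and $-\log\det B\le L+\frac m2\log\Lambda$.
\end{proof}

The next lemma is the only place where the ellipsoid enters the analysis of the algorithm.

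\begin{lemma}\label{lem:trace}
Let $b_j$ be finitely many positive multiples of vectors $a_t$, let $w_j>0$, and put $H=I+\sum_jw_jb_jb_j^T$. Every $r$-admissible pair satisfies
\[
\sum_jw_j\|H^{-1/2}b_j\|\,b_j^Tc\ \ge\
\max\Bigl\{0,\ \tr(I-H^{-1})-r,\ \tfrac12\log\det H+\log\det B\Bigr\}.
\]
\end{lemma}

\begin{proof}
By admissibility and the Cauchy--Schwarz inequality, the left-hand side is at least
\[
\sum_jw_jb_j^TBH^{-1/2}b_j=\tr\bigl(B(H^{1/2}-H^{-1/2})\bigr)=:\Theta.
\]
We have $H^{1/2}-H^{-1/2}\succeq I-H^{-1}\succeq0$. Hence $\Theta\ge0$, and
\[
\Theta\ge\tr(I-H^{-1})-\tr\bigl((I-B)(I-H^{-1})\bigr)\ge\tr(I-H^{-1})-r.
\]
Finally, $\tr(BH^{-1/2})\le m$ and the eigenvalues of $BH^{1/2}$ are positive. Thus $\Theta\ge\tr(BH^{1/2})-m\ge\log\det(BH^{1/2})$.
\end{proof}

\section{Basic Procedure}\label{sec:BP}

A \emph{state} consists of a vector $y\in\R^m$ and a finite list of triples $(b_j,w_j,\lambda_j)$, $j\in J$. Each $b_j$ is a positive multiple of a vector returned by the oracle, and $w_j,\lambda_j>0$. A state determines the quantities
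\begin{gather*}
H=I+\sum_{j\in J}w_jb_jb_j^T,\qquad \nu_j=\sqrt{b_j^TH^{-1}b_j},\qquad
\sigma_j=w_j\nu_j^2,\qquad \ell_j=\frac{\lambda_j}{w_j\nu_j},\\
v=y-\sum_{j\in J}\lambda_jb_j,\qquad \sigma=\sum_{j\in J}\sigma_j=\tr(I-H^{-1}),\\
E=\|y\|^2+\sum_{j\in J}\frac{(w_j\nu_j-\lambda_j)^2}{w_j}
=\|y\|^2+\sum_{j\in J}\sigma_j(1-\ell_j)^2.
\end{gather*}
These symbols always refer to the current state, and primes denote values after an update. The matrix $H^{-1/2}$ plays the role of the scaling matrix, but it is never formed. Note that $0<\sigma_j<1$, $\sigma<m$ and $\lambda_j\nu_j=\sigma_j\ell_j$.

Fix $\tau=1/1000$. A state is \emph{regular} if
\[
\ell_j\ge0.48,\qquad\lambda_j\nu_j\ge\tau/4\qquad(j\in J).
\]
It is \emph{centered} if $\sigma\le2r$ and
\begin{equation}\label{eq:centered}
\ell_j\ge1/2,\qquad\sigma_j\ge\tau,\qquad\lambda_j=w_j(\nu_j-b_j^Ty)\qquad(j\in J).
\end{equation}
A centered state has $|J|\le1000\min(2r,m)$ and $E=y^THy$. The basic procedure turns a regular state into a centered one without calling the oracle.

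\medskip
\noindent\textbf{Basic Procedure}\\
\textbf{Input:} a regular state and an integer $r\ge1$.\\
\textbf{Output:} a centered state.
\begin{itemize}
\item[] Step 1 (reduction). While some $i\in J$ has $\ell_i<1/2$, choose one and replace $w_i$ by $0.9w_i$.
\item[] Step 2 (elimination). If some $i\in J$ has $\sigma_i<\tau$, delete one such triple, leave $y$ unchanged, and go to Step 1.
\item[] Step 3 (damping). If $\sigma>2r$, set $w_j'=w_j/2$ for all $j$, then set $\lambda_j'=\ell_jw_j'\nu_j'$ for all $j$, and go to Step 1.
\item[] Step 4 (projection). Compute
\[
y^*=H^{-1}\Bigl(v+\sum_{j\in J}w_j\nu_jb_j\Bigr),\qquad
\lambda_j^*=w_j(\nu_j-b_j^Ty^*).
\]
Replace $(y,\lambda)$ by $(1-\alpha)(y,\lambda)+\alpha(y^*,\lambda^*)$, where $\alpha\in[0,1]$ is the largest value that keeps all $\ell_j\ge0.48$.
\item[] Step 5. If some $\ell_j<1/2$, go to Step 1. Otherwise return the state.
\end{itemize}

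For the analysis, let $\Gamma$ be the total decrease of $\log\det H$ caused by all damping steps since the start of the main algorithm. Define
\[
Z=\log\det H+\Gamma,\qquad \Phi=Z-10E-\frac{|J|}{100}.
\]
Clearly $\Phi\le Z$ and $\Gamma\le Z$. Steps 1 and 2 both rely on the following estimate, which is proved in Appendix A.

\begin{lemma}\label{lem:down}
Suppose that all $\ell_j\ge0.45$. Lower one weight $w_i$ by $\beta/\nu_i^2$, where $0<\beta\le\min(\sigma_i,1/10)$, and delete $i$ if its weight becomes zero. Then
\[
\log\det H-\tfrac{10}9\beta\le\log\det H'\le\log\det H,\qquad
\nu_j\le\nu_j'\le\frac{\nu_j}{\sqrt{1-\beta}},
\]
and
\begin{equation}\label{eq:down}
\sum_{j\in J'}\frac{(w_j'\nu_j'-\lambda_j)^2-(w_j'\nu_j-\lambda_j)^2}{w_j'}\le\frac{26}{45}\beta.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:BP}
The basic procedure has the following properties.
\begin{enumerate}
\item The state is regular whenever Step 1 is entered.
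\item No step decreases $\Phi$ or increases $Z$.
\item Each reduction and each elimination increases $\Phi$ by at least $\tau/60$. Each damping increases $\Gamma$ by at least $r$.
\item For every $r$-admissible pair $(c,B)$, no step decreases $c^Tv-\Gamma/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We examine the steps in turn, by induction along the run. Steps 2--4 are reached only when all $\ell_j\ge1/2$.

\smallskip\noindent\textbf{Step 1.}
Let $H^0$ and $\nu_j^0$ be the values on entry. As long as no index has been reduced twice in this loop, we have $H\succeq0.9H^0$, and so $\nu_j\le\nu_j^0/\sqrt{0.9}$. An index that has not been reduced then has $\ell_j\ge0.48\sqrt{0.9}>0.45$. An index that has been reduced once has $\ell_j\ge0.48/\sqrt{0.9}>1/2$. Hence no index is reduced twice, and all $\ell_j\ge0.45$ throughout the loop. The products $\lambda_j\nu_j$ do not decrease, so the index being reduced has $\sigma_i=\lambda_i\nu_i/\ell_i\ge\tau/2$.

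Apply Lemma \ref{lem:down} with $\beta=\sigma_i/10$. If the $\nu_j$ are held fixed, the change of $w_i$ alters $E$ by
\[
-\frac{\sigma_i}{10}+\frac{\sigma_i\ell_i^2}9\le-\frac{13}{18}\beta.
\]
Adding (\ref{eq:down}) gives $E'-E\le-13\beta/90$. Thus
\[
\Phi'-\Phi\ge-\frac{10}9\beta+\frac{13}9\beta=\frac{\sigma_i}{30}\ge\frac{\tau}{60}.
\]
Moreover $Z$ decreases, while $v$ and $\Gamma$ are unchanged.

\smallskip\noindent\textbf{Step 2.}
Apply Lemma \ref{lem:down} with $\beta=\sigma_i<\tau$. The deleted term of $E$ is nonnegative, so $E'-E\le26\tau/45$ and
\[
\Phi'-\Phi\ge\frac1{100}-\frac{10}9\tau-\frac{52}9\tau>\frac\tau{60}.
\]
We have $\ell_j'\ge\frac12\sqrt{1-\tau}>0.48$, and $\lambda_j\nu_j$ does not decrease, so the new state is regular. Also $Z$ decreases, and $c^T(v'-v)=\lambda_ib_i^Tc\ge0$.

\smallskip\noindent\textbf{Step 3.}
Here $H'=(I+H)/2$, so $\nu_j\le\nu_j'\le\sqrt2\,\nu_j$. It follows that
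\[
\ell_j'=\ell_j,\qquad\sigma_j/2\le\sigma_j'\le\sigma_j,\qquad\lambda_j'\le\lambda_j/\sqrt2.
\]
Since all $\sigma_j\ge\tau$ at this point, the new state is regular. We have $E'\le E$, and $Z'=Z$ by the definition of $\Gamma$. Hence $\Phi'\ge\Phi$.

Let $p_1,\dots,p_m\in[0,1)$ be the eigenvalues of $I-H^{-1}$, whose sum is $\sigma>2r$. Then $\Gamma'-\Gamma=-\sum_i\log(1-p_i/2)$, and so
\[
r\le\sigma/2\le\Gamma'-\Gamma\le\sigma\log2.
\]
On the other hand, $\lambda_j\ge w_j\nu_j/2$, and Lemma \ref{lem:trace} yields
\[
c^T(v'-v)=\sum_j(\lambda_j-\lambda_j')b_j^Tc
\ge\frac{1-2^{-1/2}}2(\sigma-r)\ge0.07\sigma\ge\frac{\Gamma'-\Gamma}{10}.
\]

\smallskip\noindent\textbf{Step 4.}
Fix $v$ and the weights, and regard $E$ as a convex quadratic function of $\lambda$ through $y=v+\sum_j\lambda_jb_j$. Its gradient vanishes exactly when $\lambda_j=w_j(\nu_j-b_j^Ty)$ for all $j$. The formula for $y^*$ gives $y^*=v+\sum_j\lambda_j^*b_j$, so $\lambda^*$ is a minimizer. Therefore the step keeps $v$, $H$ and $\Gamma$ fixed and does not increase $E$. Afterwards $\ell_j\ge0.48$ and $\sigma_j\ge\tau$, so the state is regular.
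\end{proof}

We now describe the implementation. Let $A$ be the matrix with columns $b_j$ and let $W=\operatorname{diag}(w_j)$. In addition to the state, we store the numbers $\nu_j$ and the $|J|\times|J|$ matrix $G=(W^{-1}+A^TA)^{-1}$. Then
\begin{equation}\label{eq:wood}
H^{-1}x=x-AGA^Tx.
\end{equation}
When one weight changes, $G$ is updated by the Sherman--Morrison formula. When one triple is added or deleted, it is updated by the block inverse formula. In each case $H'=H+\gamma bb^T$ for some $\gamma$ and $b$, and
\[
(\nu_j')^2=\nu_j^2-\frac{\gamma\,(b_j^TH^{-1}b)^2}{1+\gamma\,b^TH^{-1}b}.
\]
Each of these updates, and each projection, costs $O(m(|J|+1)+|J|^2)$ operations. After a damping step we recompute $G$ and the $\nu_j$ in $O(m|J|^2+|J|^3)$ operations.

\begin{theorem}\label{th:BP}
The basic procedure terminates and returns a centered state. If $|J|=O(\min(r,m))$ at the start, it uses $O(mr)$ space and $O((1+\Delta\Phi+\Delta\Gamma)mr)$ operations, where $\Delta\Phi$ and $\Delta\Gamma$ are the increases of $\Phi$ and $\Gamma$ during the call.
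\end{theorem}

\begin{proof}
Both $\Phi$ and $\Gamma$ are bounded by the initial value of $Z$. By Lemma \ref{lem:BP}, there are $O(\Delta\Phi)$ reductions and eliminations, and at most $\Delta\Gamma/r$ dampings. Every projection except the last is followed by a reduction. A damping costs $O(mr^2)$ and each other update costs $O(mr)$. This proves termination and the bounds.

If $\alpha<1$ in Step 4, then some $\ell_j=0.48$ and the procedure continues. Hence the last projection has $\alpha=1$. Together with the tests in Steps 2, 3 and 5, this shows that the output is centered.
\end{proof}

\section{The main algorithm}\label{sec:main}

The main algorithm alternates between the basic procedure and a single oracle call. Put $\eta=1/50$.

\medskip
\noindent\textbf{Main Algorithm}\\
\textbf{Input:} an oracle for $\PD$, an integer $r\ge1$ and a number $N>0$.\\
\textbf{Output:} a solution of $\PD$, or the declaration that $\chi_r>N$.
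\begin{itemize}
\item[] Step 1. Let $y=0$, $J=\emptyset$ and $k=0$.
\item[] Step 2. Run the basic procedure.
\item[] Step 3. Query $y$, or $e_1$ if $y=0$. If the query is accepted, return it. Otherwise let $a$ be the answer and put $b=a/\sqrt{a^TH^{-1}a}$.
\item[] Step 4 (rescaling). Set $y'=y+\eta H^{-1}b$. Append the triple $(b,\eta,\eta/\sqrt{1+\eta})$, so that $H'=H+\eta bb^T$. For each old index $j$, set
\[
\lambda_j'=w_j\min\{\nu_j',\ \nu_j-b_j^Ty'\}.
\]
\item[] Step 5. Increase $k$ by one. If $k>2000N$, declare that $\chi_r>N$. Otherwise go to Step 2.
\end{itemize}

\begin{lemma}\label{lem:insert}
The rescaling step turns a centered state into a regular one. It increases $\Phi$ by at least $1/200$ and $Z$ by at most $1/50$. It does not decrease $c^Tv$ for any $r$-admissible pair $(c,B)$.
\end{lemma}

\begin{proof}
We have $b^TH^{-1}b=1$ and $b^Ty\le0$, also when $y=0$. Hence $Z'-Z=\log(1+\eta)\le1/50$, and $\nu_j/\sqrt{1+\eta}\le\nu_j'\le\nu_j$ for the old indices. The new index $i$ has $\nu_i'=1/\sqrt{1+\eta}$, $\ell_i'=1$ and $\sigma_i'=1/51$.

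For an old index put $\bar\lambda_j=w_j(\nu_j-b_j^Ty')$. By (\ref{eq:centered}) and $|b_j^TH^{-1}b|\le\nu_j$,
\[
\bar\lambda_j\ge w_j\nu_j(\ell_j-\eta)\ge0.48\,w_j\nu_j'.
\]
Thus $\ell_j'\ge0.48$. Since also $\sigma_j'\ge\tau/(1+\eta)$, the new state is regular.

The new index contributes nothing to $E'$. For an old index,
\[
0\le w_j\nu_j'-\lambda_j'=w_j\max\{0,\ \nu_j'-\nu_j+b_j^Ty'\}\le w_j|b_j^Ty'|.
\]
Consequently
\[
E'\le y'^THy'=y^THy+2\eta b^Ty+\eta^2\le E+\eta^2,
\]
and $\Phi'-\Phi\ge\log(1.02)-0.004-0.01>1/200$.

Finally, with sums taken over the old indices, (\ref{eq:centered}) gives
\[
y'-\sum_j\bar\lambda_jb_j-\eta b=Hy'-\eta b-\sum_jw_j\nu_jb_j=Hy-\sum_jw_j\nu_jb_j=v.
\]
Since $\lambda_j'\le\bar\lambda_j$ and $\lambda_i'\le\eta$, the difference $v'-v$ is a nonnegative combination of $b$ and the $b_j$. Hence $c^Tv'\ge c^Tv$.
\end{proof}

\begin{theorem}\label{th:main}
The oracle rejects at most $2000\chi_r$ queries of the main algorithm. In particular, the declaration in Step 5 is correct. Whether or not $\PD$ is feasible, a run with $k$ rejected queries uses $O((k+1)mr)$ operations outside the oracle and $O(mr)$ space.
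\end{theorem}

\begin{proof}
Initially $\Phi=Z=\Gamma=0$ and $v=0$. By Lemmas \ref{lem:BP} and \ref{lem:insert}, every state reached after exactly $k$ rescaling steps satisfies
\begin{equation}\label{eq:inv}
\frac k{200}\le\Phi\le Z\le\frac k{50},\qquad \Gamma\le Z.
\end{equation}
The list grows only by one triple added to a centered state, so $|J|\le1000\min(2r,m)+1$ at all times. Summing the bound of Theorem \ref{th:BP} over all calls and using (\ref{eq:inv}) proves the claims on operations and space.

Now fix an $r$-admissible pair $(c,B)$ and consider the state just after the $k$-th rescaling. The same two lemmas give $c^Tv\ge\Gamma/10$ and $\lambda_j\ge w_j\nu_j/5$. By Lemma \ref{lem:trace},
\[
c^Ty=c^Tv+\sum_j\lambda_jb_j^Tc
\ge\frac\Gamma{10}+\frac15\Bigl(\frac12\log\det H+\log\det B\Bigr)
=\frac Z{10}+\frac15\log\det B.
\]
From $\Phi\ge0$ we get $\|y\|^2\le E\le Z/10$. Therefore
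\[
Z\le10c^Ty-2\log\det B\le5\|c\|^2+\frac Z2-2\log\det B.
\]
Since $\log\det B\le0$, this gives $Z\le10(\|c\|^2-\log\det B)$. Taking the infimum over pairs and using $k\le200Z$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
One can deterministically solve $\PD$ or declare correctly that $d^*\le\epsilon$ with $O(Q)$ oracle calls, $O((C_o+mr)Q)$ operations and $O(mr)$ space outside the oracle, for each of the following choices:
\begin{enumerate}
\item any integer $r\ge1$, and $Q=(m+r\epsilon^{-2/r})L$;
\item $r=\lceil4L/\log(em/L)\rceil$ and $Q=mL$, provided that $L\le m$;
\item $r=m$ and $Q=L+m\log(2+L)$.
\end{enumerate}
In particular, if $\epsilon=m^{-p}$ with $p$ fixed, then $O((C_o+m)m\log m)$ operations and $O(m)$ space suffice.
\end{corollary}

\begin{proof}
Run the main algorithm with $N$ equal to the first or second bound of Lemma \ref{lem:dstar}. An upper estimate within a constant factor will do, and one is found in $O(L)$ operations by repeated doubling. If the algorithm declares $\chi_r>N$, then $d^*<\epsilon$ by that lemma. This proves cases 1 and 3.

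In case 2 we have $r\le4L+1$ and $\epsilon^{-2/r}\le\sqrt{em/L}$. Hence $r\epsilon^{-2/r}=O(\sqrt{mL})=O(m)$, and case 1 applies. For the last claim, take $r=\lceil2p\rceil$ in case 1.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm must find a solution whenever $d^*>\epsilon$. We require it to submit its solution to the oracle, which costs at most one extra call. Both proofs use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY83}.

\subsection{Algorithms with unrestricted memory}

The following theorem matches case 3 of Corollary \ref{cor:main}.

\begin{theorem}\label{th:all}
For $m\ge4$, every deterministic algorithm needs at least
\[
\max\Bigl\{\log_2\epsilon^{-1},\ \frac m8\log\Bigl(1+\frac L3\Bigr)\Bigr\}=\Omega(L+m\log(2+L))
\]
calls in the worst case.
\end{theorem}

\begin{proof}
In each of the two constructions the oracle maintains nested open cones. The instance consists of the inequalities of the last cone together with all answers given so far, each vector serving as its own index.

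First, start with $\{y\mid y_1>0,\ y_2>0\}$. At each query, bisect the current wedge, keep an open half that does not contain the query, and return a violated inequality of that half. After $j$ answers, $d^*\ge\sin(2^{-j}\pi/2)\ge2^{-j}$. This exceeds $\epsilon$ while $j<\log_2\epsilon^{-1}$.

Second, maintain a vector $z\ge0$, initially zero, with $\mu=1-\one^Tz>0$. The current cone is given by the vectors $e_i-z_i\one$. Their sum is $\mu\one$, so all points of the cone have $\one^Ty>0$, and increasing $z$ shrinks the cone. If a query violates a current inequality, return that inequality. Otherwise normalize the query so that $\one^Ty=1$. The slacks $y_i-z_i$ are then positive and sum to $\mu$. Fewer than $m/2$ slacks exceed $2\mu/m$, and fewer than $m/2$ coordinates of $z$ exceed $2/m$. Choose an index $i$ of neither kind, increase $z_i$ by $2\mu/m$, and return the new vector $e_i-z_i\one$.

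After $j$ answers we have $\mu\ge(1-2/m)^j\ge e^{-4j/m}$. All $z_i\le4/m$, so $\|z\|^2\le4(1-\mu)/m$. The vectors $g_i=e_i+z/\mu$ lie in $K$, have determinant $1/\mu\ge1$, and satisfy
\[
\sum_i(\|g_i\|^2-1)=\frac{2(1-\mu)}\mu+\frac{m\|z\|^2}{\mu^2}\le6(\mu^{-2}-1).
\]
Normalizing them gives $d^*\ge\exp(-3(\mu^{-2}-1))$. This exceeds $\epsilon$ while $j<\frac m8\log(1+L/3)$.
\end{proof}

\subsection{Algorithms that store few vectors}

\begin{definition}
An \emph{$s$-vector algorithm} is a deterministic algorithm that maintains subspaces $V_0,V_1,\dots$ of $\R^m$ of dimension at most $s$, with $V_0$ fixed in advance. Query number $j=0,1,\dots$ lies in $V_j$. If its answer is $a$, then $V_{j+1}\subseteq V_j+\R a$.
\end{definition}

The queries and subspaces may be chosen with unlimited computation from the whole history. The definition covers the perceptron and von Neumann methods, as well as variants whose scaling matrix is the identity plus a matrix built from stored vectors. By (\ref{eq:wood}), our algorithm is a $(2000r+3)$-vector algorithm, with $V_j$ spanned by $e_1$, $y$ and the stored constraints.

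\begin{theorem}\label{th:span}
Let $s\ge1$, $m\ge16(s+1)$ and $r=32(s+1)$. Every $s$-vector algorithm needs $\Omega((m+r\epsilon^{-2/r})L)$ calls in the worst case, with an absolute implied constant.
\end{theorem}

The oracle will keep a positive vector in $V_j^\perp$. Its potential is a logarithmic form of the determinant measure of a subspace used by Pe\~na and Soheili \cite{PS}.

\begin{proof}
If $L<128$, then $64\le r\le2m$ shows that the claimed bound is $O(m)$, and Theorem \ref{th:all} applies. So let $L\ge128$. For an integer $q$ with $16(s+1)\le q\le m$, define $\delta>0$ by
\[
\delta^{-2}=1+q(e^{2L/q}-1).
\]
Then $\delta^{-2}\ge1+2L$, so $\delta\le1/16$. We will force at least $2^{-14}q\delta^{-2}$ calls. Since $e^{2x}-1\ge2xe^x$ for $x\ge0$, we have $q\delta^{-2}\ge2qL\epsilon^{-1/q}$. The two choices $q=m$ and $q=r/2$ then prove the theorem.

\smallskip\noindent\textbf{The instance.}
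Choose orthonormal coordinates in which $e_1+\dots+e_q$ is orthogonal to $V_0$, and write $\one$ for this vector in the rest of the proof. Let
\[
T=\{x\in\R^q\mid x\ge0,\ \one^Tx=1\},\qquad a_x=x-\frac{1-\delta}q\one.
\]
These vectors are nonzero because $\one^Ta_x=\delta$. For $i\le q$, the vector $g_i=e_i+(\delta^{-1}-1)\one/q$ satisfies
\[
a_x^Tg_i=x_i\ge0,\qquad\|g_i\|^2=1+\frac{\delta^{-2}-1}q=e^{2L/q}.
\]
The determinant of $g_1,\dots,g_q,e_{q+1},\dots,e_m$ is $\delta^{-1}$. Hence $d^*\ge\epsilon/\delta>\epsilon$.

The constraints involve only the first $q$ coordinates. We may therefore replace all queries and subspaces by their projections onto $\R^q$. This preserves the dimension bound and the inclusions $V_{j+1}\subseteq V_j+\R a$.

\smallskip\noindent\textbf{The potential.}
Let $f(t)=(t^2-1)/2-\log t$, so that $f(t)\ge(t-1)^2/2$. Put $F(u)=\sum_{i=1}^qf(u_i)$ and
\[
F_j=\min\{F(u)\mid u\in V_j^\perp,\ u>0\}.
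\]
The minimum is attained whenever the set is nonempty, and $F_0=0$. We claim that if $F_j\le2^{-7}q$, then the oracle can reject query $j$ so that $F_{j+1}\le F_j+2^7\delta^2$. This gives the required number of calls.

Let $u$ be the minimizer and let $y\in V_j$ be the query. The gradient $\nabla F(u)$ is orthogonal to $V_j^\perp$. In particular $u^T\nabla F(u)=0$, that is, $\|u\|^2=q$. From $\|u-\one\|^2\le q/64$ we get $\one^Tu\ge7q/8$. We also see that the set
\[
\mathcal I=\{i\mid 1/2\le u_i\le3/2\}
\]
has at least $15q/16$ elements.

\smallskip\noindent\textbf{The answer.}
The point $\bar x=(1-\delta)\one/q+\delta u/(\one^Tu)$ lies in $T$ and has $a_{\bar x}=\delta u/(\one^Tu)$. Thus $a_{\bar x}^Ty=0$ and $0<a_{\bar x}^Tu\le8\delta/7$. The polytope
\[
\{x\in T\mid a_x^Ty=0,\ a_x^Tu=a_{\bar x}^Tu\}
\]
is defined by nonnegativity and three equations, so its vertices have at most three nonzero coordinates. Let $X$ be a random vertex with mean $\bar x$.

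Let $U\subseteq\R^{\mathcal I}$ consist of the restrictions to $\mathcal I$ of the vectors in $V_j+\R\one$, so that $\dim U\le s+1$. Let $h$ be the component of $X_{\mathcal I}$ orthogonal to $U$, extended by zeros. Then $h\in V_j^\perp$, $\one^Th=0$ and $a_X^Th=\|h\|^2$.

By sparsity and Jensen's inequality,
\[
\mathbb E\|X_{\mathcal I}\|^2\ge\frac13\Bigl(\sum_{i\in\mathcal I}\bar x_i\Bigr)^2\ge\frac13\Bigl(\frac{15}{16}\Bigr)^4>\frac14.
\]
For $i\in\mathcal I$ we have $\bar x_i\le2/q$. Since $X$ is a probability vector, every unit vector $z\in\R^{\mathcal I}$ satisfies
\[
\mathbb E(z^TX_{\mathcal I})^2\le\mathbb E\sum_{i\in\mathcal I}X_iz_i^2\le\frac2q.
\]
Summing over an orthonormal basis of $U$ gives $\mathbb E\|h\|^2\ge1/4-2(s+1)/q\ge1/8$. The oracle picks a vertex $X$ with $\|h\|^2\ge1/8$ and returns $a=a_X$. This answer is valid because $a^Ty=0$.

\smallskip\noindent\textbf{The increase of the potential.}
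Put $u'=u-(a^Tu)h/\|h\|^2$. It is orthogonal to $V_j$ and to $a$, hence to $V_{j+1}$. Moreover,
\[
\|u'-u\|^2\le8\,(8\delta/7)^2\le11\delta^2<1/16.
\]
Only coordinates in $\mathcal I$ change, and they stay above $1/4$ on the segment from $u$ to $u'$. There $f''\le17$. As $\nabla F(u)^T(u'-u)=0$, Taylor's theorem gives
\[
F_{j+1}\le F(u')\le F_j+\frac{17}2\cdot11\delta^2\le F_j+2^7\delta^2.\qedhere
\]
\end{proof}

For example, let $\epsilon=m^{-p}$ with $p$ fixed. A constant number of vectors gives $O(m\log m)$ calls, and even $m/16-1$ vectors cannot improve this order. With $O(m)$ vectors, the optimal order drops to $m\log\log m$.

\section{Applications to SDP and SOCP}\label{sec:app}

We apply Corollary \ref{cor:main} to the two problem classes treated in \cite{MKLOT}. Let $\zeta$ be the number of nonzero entries of the data. If one of the oracles below produces the zero vector, the problem is infeasible and we stop.

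\subsection{SDP}
For symmetric $n\times n$ matrices $A_i$, the condition $\sum_iy_iA_i\succ0$ is an instance of $\PD$ with constraint vectors $(z^TA_iz)_{i=1}^m$, $\|z\|=1$. A Cholesky factorization of $\sum_iy_iA_i$ either succeeds or yields a violated $z$ at its first nonpositive pivot. Including the formation of the matrix and of the constraint vector, $C_o=O(\zeta+n^3+m)$.

\begin{theorem}
Let $(r,Q)$ be any of the choices in Corollary \ref{cor:main}. One can find $y$ with $\sum_iy_iA_i\succ0$, detect infeasibility, or declare that $d^*\le\epsilon$, in $O((\zeta+n^3+mr)Q)$ operations and $O(n^2+mr)$ space beyond the input.
\end{theorem}
\begin{proof}
The oracle uses $O(n^2+m)$ space. Substitute its cost into Corollary \ref{cor:main}.
\end{proof}

\subsection{SOCP}
Let $A\in\R^{m\times n}$ be divided into blocks $A_1,\dots,A_p$ of columns. We seek $y$ such that each $A_i^Ty$ is interior to a second-order cone. This is $\PD$ with the vectors $A_i\binom1z$, where $1\le i\le p$ and $\|z\|\le1$. If a block $A_i^Ty=(x_0,\tilde x)$ has $x_0\le\|\tilde x\|$, the oracle uses $z=-\tilde x/\|\tilde x\|$, or $z=0$ when $\tilde x=0$.

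\begin{theorem}
Let $(r,Q)$ be any of the choices in Corollary \ref{cor:main}. One can find such a $y$, detect infeasibility, or declare that $d^*\le\epsilon$, in $O((\zeta+n+mr)Q)$ operations and $O(n+mr)$ space beyond the input.
\end{theorem}
\begin{proof}
The oracle takes $O(\zeta+n+m)$ operations and $O(n+m)$ space, so Corollary \ref{cor:main} gives the claim.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The volume measure of \cite{MKLOT} controls the memory needed to solve $\PD$ as well as the number of rescalings. Corollary \ref{cor:main} and Theorem \ref{th:span} determine the resulting trade-off for $s$-vector algorithms, up to constant factors in $s$ and in the number of calls.

The gain over cutting plane methods has a limited range. In terms of $\epsilon$ alone, we save space when $L=o(m)$. For larger $L$, Theorem \ref{th:main} still saves space on cones with few thin directions, however thin these are.

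Theorem \ref{th:span} uses determinism, the span restriction, and the freedom of the oracle to answer a repeated query differently. We do not know whether it holds without these assumptions. We have also not optimized the constants, which are large, or analyzed the algorithm in finite precision.

\section*{Appendix A: Proof of Lemma \ref{lem:down}}

We have $H'=H-\beta b_ib_i^T/\nu_i^2$, so $\det H'=(1-\beta)\det H$. The first claim follows from $\log(1-\beta)\ge-\beta/(1-\beta)\ge-10\beta/9$.

Put $g_j=b_j^TH^{-1}b_i/(\nu_i\nu_j)\in[-1,1]$ and write $\nu_j'=(1+\delta_j)\nu_j$. The Sherman--Morrison formula gives
\[
(1+\delta_j)^2=1+\frac{\beta g_j^2}{1-\beta}.
\]
This proves the bounds on $\nu_j'$. It also shows that
\[
0\le\delta_j\le\frac{\beta g_j^2}{2(1-\beta)}\le\frac1{18}.
\]
Next,
\[
\sum_{j\in J'}w_j'\nu_j^2g_j^2=\frac{b_i^TH^{-1}(H'-I)H^{-1}b_i}{\nu_i^2}
\le\frac{b_i^TH^{-1}H'H^{-1}b_i}{\nu_i^2}=1-\beta,
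\]
and hence $\sum_{j\in J'}w_j'\nu_j^2\delta_j\le\beta/2$. The left-hand side of (\ref{eq:down}) equals
\[
\sum_{j\in J'}w_j'\nu_j^2\delta_j\Bigl(2+\delta_j-\frac{2\lambda_j}{w_j'\nu_j}\Bigr).
\]
Since $\lambda_j/(w_j'\nu_j)\ge\ell_j\ge0.45$, each factor in parentheses is at most $2+\frac1{18}-\frac9{10}=\frac{52}{45}$. This proves (\ref{eq:down}). \qed

\end{document}
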